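# Spreading Observations in Time: A Short Proof of the Optimality of Helmholtz-SDE

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-free variational inference fits a latent stochastic differential equation (SDE) by choosing the one-time marginals of an approximate posterior and deriving a drift from them. Smith, Trippe, and Linderman proved that in linear-Gaussian models their rule for the drift, Helmholtz-SDE, comes arbitrarily close to the posterior in KL divergence. Their proof starts from the Gauss–Markov description of the posterior, rounds off the kinks in its moments, and controls the response of the algorithm. We give a shorter proof in which the posterior enters only through Bayes' rule. Spreading each observation over a small time window yields a path law that Helmholtz-SDE represents exactly. One elementary inequality shows that this law converges to the posterior as the windows shrink. The proof works under the original hypotheses, uses none of the original lemmas, and covers both directions of the KL divergence.

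## 1 Introduction

A latent SDE explains a time series by a hidden diffusion that is measured with noise at finitely many times. Variational inference (VI) replaces the posterior over hidden paths with a tractable diffusion [1]. Simulation-free methods [2, 3] specify this diffusion through its one-time marginals, so they need a rule that turns marginals into a drift.

A basic test of such a rule is whether it loses anything when the model is linear and Gaussian. Smith, Trippe, and Linderman [4] showed that earlier rules can lose an unbounded amount. Their main theorem states that for Helmholtz-SDE, with a correction of degree one, the infimum of the KL divergence to the posterior is zero.

In this paper we prove that theorem without determining the drift, mean, or covariance of the posterior. These objects are irregular at the observation times, because each observation acts at a single instant. The proof in [4] takes their structure from smoothing theory and then repairs the irregularity.

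We remove its cause by letting each observation act over a short window. The resulting law has a continuous drift that differs from the prior drift by a weighted gradient. Helmholtz-SDE reproduces this drift because symmetric matrices are orthogonal to skew-symmetric ones. It remains only to compare two bounded densities on path space.

## 2 Problem Statement

**Model.** The prior $\mathbb P$ is the law of the $\mathbb R^K$-valued process

$$
dx(t)=f_p(x(t),t)\,dt+\Sigma(t)^{1/2}dw(t),\qquad f_p(x,t)=F(t)x+g(t),\qquad 0\le t\le T,
$$

with $x(0)\sim\mathcal N(\mu_0,V_0)$. Given the path, the observations are independent, with

$$
y_n\sim\mathcal N\big(C_nx(t_n)+d_n,\;R_n\big),\qquad t_1,\dots,t_N\in[0,T].
$$

The functions $F,g,\Sigma$ are continuous, and $\Sigma(t),V_0,R_n$ are positive definite. These are the continuity and nondegeneracy hypotheses of [4, Appendices B.2 and B.5.1]. Every SDE below has diffusion coefficient $\Sigma^{1/2}$.

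**Posterior.** Put $U_n(x)=\tfrac12\|R_n^{-1/2}(C_nx+d_n-y_n)\|^2$. By Bayes' rule, the posterior $\mathbb Q^\star$ satisfies

$$
\frac{d\mathbb Q^\star}{d\mathbb P}=\frac{e^{-\Phi}}{Z},\qquad \Phi=\sum_{n=1}^N U_n(x(t_n))\ge0,\qquad Z=\mathbb E_{\mathbb P}\,e^{-\Phi}>0. \tag{1}
$$

This is the only property of $\mathbb Q^\star$ that we use.

## 3 Background

We record the textbook results needed besides Itô's formula, and then define the variational family.

### 3.1 Two facts from stochastic calculus

**Linear SDEs** [5, Section 5.6]. Consider an SDE with drift $A(t)x+b(t)$, where $A,b$ are continuous, and with a nondegenerate Gaussian initial law. Its solution is unique in law, Gaussian, and mean-square continuous. Its mean $m$ and covariance $S$ are continuously differentiable, $S(t)$ is positive definite, and

$$
\dot m=Am+b,\qquad \dot S=AS+SA^\top+\Sigma. \tag{2}
$$

**Girsanov's theorem** [6, Chapter VIII, §1]. Let $M$ be a positive martingale on $[0,T]$ with $dM=-M\,u^\top dw$. Under the probability measure with density $M(T)/\mathbb E M(T)$, the process $w(t)+\int_0^tu\,ds$ is a Brownian motion for the same filtration.

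### 3.2 The Helmholtz-SDE family

The input to Helmholtz-SDE [4, Section 4.3] is a continuously differentiable pair $m(t),S(t)$ with $S(t)$ positive definite. Let $q(\cdot,t)$ be the density of $\mathcal N(m(t),S(t))$, and write $z=x-m$ and $L=S^{1/2}$. The *reference drift* is

$$
f_q=\dot m+\big(\dot LL^{-1}-\tfrac12\Sigma S^{-1}\big)z. \tag{3}
$$

At each time, let $\mathcal V$ be the space of affine vector fields $v$ with $\nabla\cdot(qv)=0$. The correction of degree $\ell=1$ is

$$
h=\operatorname*{arg\,min}_{v\in\mathcal V}\ \mathbb E_q\big\|\Sigma^{-1/2}(f_p-f_q-v)\big\|^2. \tag{4}
$$

Thus $h$ is the orthogonal projection of $f_p-f_q$ onto $\mathcal V$ for the inner product $\langle v,v'\rangle=\mathbb E_q[v^\top\Sigma^{-1}v']$.

The output is the law of the SDE with drift $f_q+h$ and initial density $q(\cdot,0)$. The family $\mathcal Q_{(1)}$ consists of all such outputs.

## 4 Spreading the observations: a direct route to optimality

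We first identify a class of drifts that Helmholtz-SDE reproduces (Section 4.1). Reweighting the prior by a time-integrated quadratic potential gives a drift in this class (Section 4.2). Concentrating the potential at the observation times then proves the theorem (Section 4.3).

### 4.1 Drifts that Helmholtz-SDE reproduces

> **Proposition 1 (Gradient perturbations).** Let $\psi(x,t)$ be a polynomial of degree at most two in $x$, with coefficients continuous in $t$. The SDE with drift $f=f_p-\Sigma\nabla\psi$ and any nondegenerate Gaussian initial law has its law in $\mathcal Q_{(1)}$.

*Proof.* Given the mean and covariance of this SDE, the algorithm finds the correction $h=f-f_q$. The calculation is in Appendix A.1. □

### 4.2 Reweighting the prior by a quadratic potential

Write $\bar x=(x^\top,1)^\top\in\mathbb R^{K+1}$. A *quadratic potential* is a function $U(x,t)=\tfrac12\bar x^\top J(t)\bar x$, where $J(t)$ is symmetric, positive semidefinite, and continuous in $t$.

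> **Proposition 2 (Exact representation).** For every quadratic potential $U$, the path law whose density with respect to $\mathbb P$ is proportional to $\exp\{-\int_0^TU(x(t),t)\,dt\}$ belongs to $\mathcal Q_{(1)}$.

*Proof.* Girsanov's theorem, applied to a bounded martingale, puts this law in the form required by Proposition 1. The calculation is in Appendix A.2. □

### 4.3 Shrinking the windows

> **Theorem 1 (Optimality in the conjugate setting; Smith, Trippe, and Linderman [4]).** In the model of Section 2,
> $$\inf_{\mathbb Q\in\mathcal Q_{(1)}}D_{\rm KL}(\mathbb Q\,\|\,\mathbb Q^\star)=0.$$

*Proof.* For $\delta>0$, choose continuous probability densities $\rho_n^\delta$ on $[0,T]$ that vanish where $|t-t_n|>\delta$. Define

$$
\Phi_\delta=\int_0^T\sum_{n=1}^N\rho_n^\delta(t)\,U_n(x(t))\,dt,\qquad Z_\delta=\mathbb E_{\mathbb P}\,e^{-\Phi_\delta},\qquad \frac{d\mathbb Q^\delta}{d\mathbb P}=\frac{e^{-\Phi_\delta}}{Z_\delta}.
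$$

Each $U_n$ is half the squared norm of a linear function of $\bar x$, so $\sum_n\rho_n^\delta(t)U_n(x)$ is a quadratic potential. By Proposition 2, $\mathbb Q^\delta\in\mathcal Q_{(1)}$.

The prior is mean-square continuous and each $U_n$ is quadratic. By Cauchy–Schwarz, $t\mapsto U_n(x(t))$ is therefore continuous in $L^1(\mathbb P)$. Hence, as $\delta\to0$,

$$
\varepsilon_\delta:=\mathbb E_{\mathbb P}|\Phi-\Phi_\delta|\le\sum_{n=1}^N\ \sup_{|t-t_n|\le\delta}\mathbb E_{\mathbb P}\big|U_n(x(t_n))-U_n(x(t))\big|\longrightarrow0.
$$

Since $\Phi,\Phi_\delta\ge0$ and $e^{-s}$ is 1-Lipschitz on $[0,\infty)$, we have $|Z-Z_\delta|\le\varepsilon_\delta$. Once $\varepsilon_\delta<Z$, the densities $e^{-\Phi}/Z$ and $e^{-\Phi_\delta}/Z_\delta$ both take values in $[0,\,1/(Z-\varepsilon_\delta)]$.

Finally, $\log(d\mathbb Q^\delta/d\mathbb Q^\star)=\Phi-\Phi_\delta+\log(Z/Z_\delta)$. The constant cancels when we add the two divergences, so

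$$
\begin{aligned}
D_{\rm KL}(\mathbb Q^\delta\,\|\,\mathbb Q^\star)+D_{\rm KL}(\mathbb Q^\star\,\|\,\mathbb Q^\delta)
&=\mathbb E_{\mathbb P}\left[\left(\frac{e^{-\Phi_\delta}}{Z_\delta}-\frac{e^{-\Phi}}{Z}\right)(\Phi-\Phi_\delta)\right]\\
&\le\frac{\varepsilon_\delta}{Z-\varepsilon_\delta}\longrightarrow0.
\end{aligned} \tag{5}
$$

Both divergences are nonnegative, so each tends to zero. □

## 5 Related Work

**Proofs of conjugate optimality.** The original proof [4, Appendix B.5.1] has five stages.

1. It cites that the posterior is Gauss–Markov, with affine drift and piecewise continuously differentiable moments.
2. It uses a Hermite expansion to show that the degree-one correction is optimal among all divergence-free fields.
3. It identifies the corrected drift with the posterior drift, using the variational principle and strict convexity.
4. It smooths the posterior moments while keeping their derivatives bounded and the covariance positive definite.
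5. It bounds the resulting drifts uniformly on the smoothing windows and applies the integral formula for the KL divergence between diffusions.

Our proof needs none of these statements. A trace identity does the work of stages 2 and 3, and inequality (5) does the work of stages 4 and 5. The citation in stage 1 is replaced by one Riccati equation with continuous coefficients and no jump conditions, whose solvability we prove.

Bartosh and Naesseth [7, Corollary 4] obtain a zero KL gap for a larger family, in which the element of $\mathcal V$ is a free parameter. Their corollary also describes the posterior between observations. It is stated after a representation theorem for linear SDEs in terms of square roots of the covariance. Theorem 1 can be deduced from it by a further comparison of variational objectives, since replacing the free parameter by its optimum [7, Proposition 3] cannot increase the gap. Our approximants already lie in $\mathcal Q_{(1)}$, so we need neither that comparison, the representation theorem, nor a description of the posterior. This account of [7] is based on its main text.

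**Quadratic potentials and gradient drifts.** The ingredients of our proof are classical. The Riccati and Girsanov computation in Appendix A.2 is the usual proof of the Cameron–Martin formula [8, Chapter 7]. It is an instance of Doob's $h$-transform, and its Riccati equation is that of Kalman's linear-quadratic regulator [9]. The version with discrete observations and jump conditions is developed in [10]. Archambeau et al. [1] write discrete observations as a potential with Dirac masses in time, and our windows mollify those masses.

The skew-symmetric description of $\mathcal V$ appears in [4, Appendix A.4] and [7, Proposition 2]. Our trace identity is the affine case of the orthogonality between gradients and divergence-free fields in [4, Section 4.2]. The related principle that gradient drifts minimize relative entropy at fixed marginals appears, for example, in [11, Theorem 4.1]. Our contribution is to combine these ideas so that the approximation is made in the likelihood.

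## 6 Discussion

Helmholtz-SDE is exact for quadratic potentials that are continuous in time, and discrete observations are limits of such potentials. The limit is taken in the densities, so no bound on drifts or moment derivatives has to hold uniformly in $\delta$. Inequality (5) also controls the symmetric KL divergence reported in the experiments of [4].

The argument has two limitations. First, $Z$ can be very small, so (5) is a poor numerical error bound. Second, like the original theorem, it concerns the expressivity of the family in linear-Gaussian models. It does not address nonlinear models or the convergence of training.

## References

[1] C. Archambeau, M. Opper, Y. Shen, D. Cornford, and J. Shawe-Taylor. Variational inference for diffusion processes. *Advances in Neural Information Processing Systems*, 2007.

[2] K. Course and P. B. Nair. State estimation of a physical system with unknown governing equations. *Nature*, 622, 2023.

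[3] G. Bartosh, D. Vetrov, and C. A. Naesseth. SDE Matching: Scalable and simulation-free training of latent stochastic differential equations. *International Conference on Machine Learning*, 2025.

[4] H. D. Smith, B. L. Trippe, and S. W. Linderman. Closing the approximation gap in simulation-free latent SDEs. arXiv:2606.16138, 2026.

[5] I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 2nd edition, 1991.

[6] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.

[7] G. Bartosh and C. A. Naesseth. Gaussian flow dynamics: Simulation-free neural SDE learning beyond one-time marginals. arXiv:2610.04390, 2026.

[8] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*. Springer, 2nd edition, 2001.

[9] R. E. Kalman. Contributions to the theory of optimal control. *Boletín de la Sociedad Matemática Mexicana*, 5, 1960.

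[10] F. van der Meulen and M. Schauer. Continuous-discrete smoothing of diffusions. arXiv:1712.03807, 2017.

[11] H. Lavenant, S. Zhang, Y.-H. Kim, and G. Schiebinger. Towards a mathematical theory of trajectory inference. arXiv:2102.09204, 2021.

## Appendix

Appendix A proves the two propositions. Appendix B checks the correction against the formula implemented in [4], and is not needed for Theorem 1. We omit time arguments where they are clear.

## A Proofs of the propositions

### A.1 Gradient perturbations

*Proof of Proposition 1.* The drift $f$ is affine with continuous coefficients. By Section 3.1, the mean $m$ and covariance $S$ of its SDE are valid inputs to Helmholtz-SDE. It suffices to show that $f_q+h=f$ for these inputs. Fix $t$.

**Step (i): the space $\mathcal V$.** Every affine field can be written as $v=a+WS^{-1}z$. Since $\nabla\log q=-S^{-1}z$,

$$
\frac{\nabla\cdot(qv)}{q}=\operatorname{tr}(WS^{-1})-(S^{-1}z)^\top a-(S^{-1}z)^\top W(S^{-1}z).
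$$

The linear and quadratic terms vanish exactly when $a=0$ and $W^\top=-W$. The trace then vanishes too. Hence $\mathcal V=\{WS^{-1}z: W^\top=-W\}$.

**Step (ii): $f-f_q$ lies in $\mathcal V$.** Both $f$ and $f_q$ have the form

$$
\dot m+Az\qquad\text{with}\qquad AS+SA^\top=\dot S-\Sigma.
$$

For $f$ this is (2). For $f_q$ it follows from (3) and $\dot S=\dot LL+L\dot L$. If $A_f$ and $A_q$ are the two matrices, subtraction shows that $(A_f-A_q)S$ is skew-symmetric. Thus $f-f_q=(A_f-A_q)z\in\mathcal V$.

**Step (iii): $\Sigma\nabla\psi$ is orthogonal to $\mathcal V$.** Write $\nabla\psi=Hz+k$, where the Hessian $H$ is symmetric. Since $\mathbb E_qz=0$ and $\mathbb E_qzz^\top=S$, every skew-symmetric $W$ satisfies

$$
\langle\Sigma\nabla\psi,\,WS^{-1}z\rangle=\mathbb E_q\big[(Hz+k)^\top WS^{-1}z\big]=\operatorname{tr}(HW)=0.
$$

The projection of $f_p-f_q=(f-f_q)+\Sigma\nabla\psi$ onto $\mathcal V$ is therefore $h=f-f_q$. □

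### A.2 Exact representation

*Proof of Proposition 2.* Set

$$
\bar F=\begin{pmatrix}F&g\\0&0\end{pmatrix},\qquad \bar\Sigma=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}.
$$

**Step (i): constructing $\psi$.** Solve, backward in time and in the space of symmetric matrices,

$$
-\dot\Pi=\bar F^\top\Pi+\Pi\bar F-\Pi\bar\Sigma\Pi+J,\qquad \Pi(T)=0. \tag{6}
$$

On the maximal interval of existence, (6) reads $-\dot\Pi=B^\top\Pi+\Pi B+J$ with $B=\bar F-\tfrac12\bar\Sigma\Pi$. Hence $\Pi(t)=\int_t^T\Gamma(s,t)^\top J(s)\Gamma(s,t)\,ds\succeq0$, where $\Gamma$ is the transition matrix of $B$. Taking traces in (6) now gives

$$
-\frac{d}{dt}\operatorname{tr}\Pi\le2\|\bar F\|_{\rm op}\operatorname{tr}\Pi+\operatorname{tr}J.
$$

By Grönwall's inequality $\Pi$ stays bounded, so it exists on all of $[0,T]$. Define

$$
\psi(x,t)=\tfrac12\bar x^\top\Pi(t)\bar x+\tfrac12\int_t^T\operatorname{tr}(\bar\Sigma\Pi)\,ds.
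$$

Then $\psi\ge0$ and $\psi(\cdot,T)=0$.

**Step (ii): changing the measure.** Let $u(t)=\Sigma(t)^{1/2}\nabla\psi(x(t),t)$, so that $\|u\|^2=\bar x^\top\Pi\bar\Sigma\Pi\bar x$. Apply Itô's formula under the prior. The second-order term cancels the derivative of the integral in $\psi$, and (6) gives

$$
\begin{aligned}
d\psi(x(t),t)&=\tfrac12\bar x^\top\big(\dot\Pi+\bar F^\top\Pi+\Pi\bar F\big)\bar x\,dt+u^\top dw\\
&=\big(\tfrac12\|u\|^2-U\big)\,dt+u^\top dw.
\end{aligned}
$$

Consequently

$$
M(t)=\exp\Big\{-\psi(x(t),t)-\int_0^tU(x(s),s)\,ds\Big\}
$$

satisfies $dM=-M\,u^\top dw$. This local martingale takes values in $(0,1]$, so it is a martingale. Its terminal value $M(T)$ is the weight in the statement of the proposition.

By Girsanov's theorem, under the reweighted measure $x$ solves the SDE with drift

$$
f_p-\Sigma^{1/2}u=f_p-\Sigma\nabla\psi.
$$

Since $\mathbb E[M(T)\mid x(0)]=M(0)$, its initial density is proportional to $e^{-\psi(x,0)}\,\mathcal N(x;\mu_0,V_0)$. This is a nondegenerate Gaussian density, because $\psi(\cdot,0)$ is a convex quadratic. Proposition 1 now applies. □

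## B Agreement with the implemented correction

The implementation in [4, Appendix B.3] evaluates (4) as follows. Diagonalize $S^{-1/2}\Sigma S^{-1/2}=O\Lambda O^\top$, with $O$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_i)$, and put $G=S^{1/2}O$. With $r=f_p-f_q$ and $\xi\sim\mathcal N(0,I)$, form

$$
\tilde B=\mathbb E\big[G^{-1}r(m+G\xi)\,\xi^\top\big],\qquad \tilde A_{ij}=\frac{\lambda_j\tilde B_{ij}-\lambda_i\tilde B_{ji}}{\lambda_i+\lambda_j},
$$

and return $G\tilde AG^{-1}z$. Here $r$ is affine, so the integrand is quadratic. Gauss–Hermite quadrature with two nodes per dimension therefore evaluates $\tilde B$ exactly.

In Appendix A.1, $f-f_q=WS^{-1}z$ with $W$ skew-symmetric, and $r$ has Jacobian $\Sigma H+WS^{-1}$. Using $S=GG^\top$ and $\Sigma=G\Lambda G^\top$, we obtain

$$
\tilde B=G^{-1}(\Sigma H+WS^{-1})G=\Lambda\,(G^\top HG)+G^{-1}WG^{-\top}.
$$

The first term is $\Lambda$ times a symmetric matrix and contributes zero to $\tilde A$. The second is skew-symmetric and passes to $\tilde A$ unchanged. The implementation thus returns $WS^{-1}z=f-f_q$, as in Proposition 1.
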